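# Exactly Unbiased Similarity Estimators from Fixed-Size Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The similarity of two sets is often estimated from their smallest hash values. For ideal hash functions and samples of fixed size, we determine which scale-invariant similarity measures have an exactly unbiased estimator based on these values alone. Two hash functions suffice whenever any number does. For Sørensen-Dice, cosine and correlation, two are also necessary. For Kulczynski 1, Simpson and Braun-Blanquet, no number is enough. For every estimable measure and large sample size $K$, we construct an estimator that is unbiased on all nonempty finite sets. When the ratio of the set sizes is bounded, its variance is at most $V/K+\mathcal O(K^{-5/4})$, with $V$ explicit. This constant is optimal: as the sets grow, with their intersection and both differences in fixed positive proportions, no unbiased estimator has limiting variance below $V/K$, however many hash functions it uses.

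## 1 Introduction

When many pairs of large sets must be compared, it pays to summarize each set once and then compare the summaries. Broder [3] showed that the $k$ smallest hash values of each set give an unbiased estimator of the Jaccard index. Applications use many other measures, and Table 1 lists nine common ones. Unbiased estimators for them are useful because their errors average out over independent repetitions, whereas a bias does not.

Throughout, $A$ and $B$ are nonempty finite sets, and
$$a=|A|,\quad b=|B|,\quad n=|A\cup B|,\quad x=|A\setminus B|,\quad y=|B\setminus A|,\quad z=|A\cap B|.$$

**Table 1.** Least number of hash functions that permits unbiased estimation from fixed-size samples

| Measure | Value | Hash functions |
|---|---|---|
| Jaccard | $z/n$ | 1 |
| Containment | $z/a$ | 1 |
| Kulczynski 2 | $(z/a+z/b)/2$ | 1 |
| Sørensen-Dice | $2z/(a+b)$ | 2 |
| Correlation | $z^2/(ab)$ | 2 |
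| Cosine | $z/\sqrt{ab}$ | 2 |
| Kulczynski 1 | $z/(x+y)$ | impossible |
| Simpson | $z/\min(a,b)$ | impossible |
| Braun-Blanquet | $z/\max(a,b)$ | impossible |

Our starting point is the work of Martínez, Viola and Wang [13], who cut the two samples at a common threshold and evaluate the measure $\sigma$ on what remains. Their Theorem 1 states that this plug-in estimator is unbiased for the first five measures of Table 1, with variance $\sigma(1-\sigma)\mathcal O(1/k)$ for samples of size $k$. For cosine they obtain asymptotic unbiasedness.

That theorem needs a correction. Let $A=\{1,2\}$ and $B=\{1,3\}$ be sampled in full. The filter of [13] retains one random element of the union, so the Sørensen-Dice estimate has mean $1/3$ instead of $1/2$. We will see that, with one hash function, no other filter, formula or fixed sample size repairs this.

Other earlier work follows two lines. The first gives exactly unbiased estimators for the Jaccard index, for subset sums and for sums over tuples of elements; see Beyer et al. [1], Cohen and Kaplan [5] and Ting [18]. The second gives up exact unbiasedness. It includes likelihood-based estimators [5, 7, 9, 17] and accuracy guarantees for cosine [10]. Cohen and Kaplan [6] also characterize estimability from coordinated samples, but for functions of the weights of a single key, and not for nonlinear functions of set sizes.

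We prove three results, for ideal hash functions and estimators that see only the sampled hash values.

1. A large class of measures, including the first six of Table 1, has exactly unbiased estimators that use two hash functions and $K$ values per set, for large $K$. For sets whose sizes have bounded ratio, the variance is at most $V/K+\mathcal O(K^{-5/4})$.
2. In the limit of large sets, with $x,y,z$ in fixed positive proportions, no unbiased estimator improves on $V/K$.
3. No scale-invariant measure outside this class has an unbiased estimator from fixed-size samples. Within the class, we determine exactly when one hash function is enough.

**Structure of the Paper.** Section 2 describes the sampling model and two tools. Section 3 gives the estimator and the main theorems, and Sect. 4 works out some examples. Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Sampling

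A hash function $h$ assigns independent uniform values in $(0,1)$ to the elements. The *sample of size $k$* of $A$ consists of the $k$ smallest values of $h(A)$, or of all of them if $a<k$. Keeping the largest values, as in [13], is equivalent.

A *scheme* uses independent hash functions with fixed sample sizes $k_1,\dots,k_r$, the same for all sets. Its *size* is $K=\sum k_j$. Bottom-$k$ sampling and classical MinHash are the two extreme cases. An *estimator* is a measurable real function of the samples of $A$ and $B$. In particular, it is not given $a$ or $b$.

We write $\|\cdot\|$ for the maximum norm of a vector and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Falling and rising factorials are $N^{\underline j}$ and $N^{\overline j}$. The law of the $\ell$-th smallest of $N$ independent uniform values is denoted $\beta(\ell,N)$.

Our first tool estimates an analytic function of several cardinalities from *independent* order statistics. Unbiased estimation by Laplace inversion is classical [19]. Part (b) is a finite-population counterpart of a theorem of Portnoy [15] on exponential families. We prove it with the orthogonal polynomial method used for maximal correlations of order statistics [14, 16].

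**Lemma 1.** *Let $F$ be holomorphic on $\{\zeta\in\mathbb C^d:\operatorname{Re}\zeta_j>0\}$, real at real points, and $\mathcal O(\|\zeta\|^D)$ where all $\operatorname{Re}\zeta_j\ge1$, for an integer $D\geq 0$. Let $m=2D+2$ and $\ell\ge10m$. There is a function $\Phi$, depending only on $F$, $D$ and $\ell$, with the following properties for all integers $N_j\ge\ell$ and independent $U_j\sim\beta(\ell,N_j)$.*

*(a) $\mathbb E\{\Phi(U)\}=F(N)$.*

*(b) Suppose also that $\|N\|\le R\min N_j$ and $|F(\zeta)|\le C\big((\|\zeta\|+\|N\|)/\min\operatorname{Re}\zeta_j\big)^D$. Put $\xi_j=(N_j+1)U_j/\ell-1$, and let $e_j$ be the $j$-th unit vector. Then*
$$\Big\|\Phi(U)-F(N)+\sum_j(N_j+2)\big(F(N+e_j)-F(N)\big)\xi_j\Big\|_2=\mathcal O(1/\ell),$$
*with a constant depending only on $C,D,R,d$.*

The second tool concerns samples of size $k$ under one hash function $h$. Let $\tau_A$ be the $k$-th smallest value of $h(A)$, or $1$ if $a<k$. Define $\tau_B$ likewise, and let $\tau=\min(\tau_A,\tau_B)$. Their deterministic counterparts are $t_A=\min(1,k/a)$, $t_B=\min(1,k/b)$ and $t=\min(t_A,t_B)$. For $E\subseteq A\cup B$ put
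$$H_E(u)=|\{e\in E:h(e)<u\}|/u .$$
The unbiasedness in the next lemma is known [5, 18].

**Lemma 2.** *Let $k\ge3$ and $\max(a,b)\ge k$. For $(T,u)=(\tau_A,t_A)$, $(\tau_B,t_B)$ or $(\tau,t)$,*
$$\mathbb E\{H_E(T)\}=|E|,\qquad \|H_E(T)-H_E(u)\|_2=\mathcal O(nk^{-3/4}).$$

## 3 Estimating Similarity

Write $w=(a,b,n)$, so that $x=n-b$, $y=n-a$ and $z=a+b-n$. A *similarity measure* is a real function $\sigma(w)$, defined at least when $A\ne B$, that is scale-invariant: $\sigma(Nw)=\sigma(w)$ for all positive integers $N$. An estimator is *unbiased* if it is integrable with mean $\sigma(w)$ for every pair of sets on which $\sigma$ is defined.

Let $\Omega=\{w\in\mathbb C^3:\operatorname{Re}w_j>0\text{ for all }j\}$. We call $\sigma$ *tame* if it extends to a holomorphic function $f$ on $\Omega$ such that, for some $C$ and some integer $D\geq0$,
$$f(\lambda w)=f(w)\quad(\lambda>0),\qquad |f(w)|\le C\left(\frac{\|w\|}{\min_j\operatorname{Re}w_j}\right)^{D}.\tag{1}$$
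The extension is unique and real at real points (Lemma 4 in the appendix). The first six formulas of Table 1 clearly satisfy (1), with principal square roots of $a$ and $b$ for cosine.

Let $c_x,c_y,c_z$ be the partial derivatives of $f$ in the coordinates $x,y,z$. Put
$$c_A=\frac{xc_x+zc_z}{a},\qquad c_B=\frac{yc_y+zc_z}{b},\qquad W=xc_x^2+yc_y^2+zc_z^2,$$
and $c(w)=(c_x,c_y,c_z,c_A,c_B)$. The constant in our variance bounds is
$$V(w)=bW-(b-a)\,a\,c_A^2\qquad\text{for }a\le b,\tag{2}$$
with the roles of the sets exchanged if $a>b$. It is scale-invariant.

Our estimator uses a main sample of size $k$ under $h$ and an auxiliary sample of size $3\ell$ under an independent hash function $g$, where $\ell=\lceil k^{3/4}\rceil$. Thus $K=k+3\ell$. We take $k$ large enough that $3\ell\le k$ and $\ell\ge10(2D+2)$.

The plan is to form a rough unbiased estimate and then cancel its leading error with a term of mean exactly zero. This adapts the familiar devices of control variates and sample splitting. Assume first that $\max(a,b)\ge k$ and $\min(a,b)\ge3\ell$.

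*Three independent order statistics.* Let $g_1<g_2<\cdots$ be the values of $g(A\cup B)$. The samples reveal the first $2\ell$ of them, and the sets to which each belongs. Let $i$ of these belong to $B$, and let $g^*$ be the $(i+\ell)$-th smallest value of $g(B)$. Define
$$U_1=\ell\text{-th smallest value of }h(A),\qquad U_2=\frac{g^*-g_{2\ell}}{1-g_{2\ell}},\qquad U_3=\frac{g_{2\ell}-g_\ell}{1-g_\ell}.$$
Let $\mathcal G$ be generated by $g_\ell$ and the ordered list of the $2\ell$ elements of $A\cup B$ with smallest $g$-values. The ranking of the elements is independent of the sorted values, and the values above an order statistic are conditionally independent and uniform. Hence, given $\mathcal G$, the $U_j$ are independent, and
$$U_j\sim\beta(\ell,N_j),\qquad N=w-o,\qquad o=(0,i,\ell).$$
Let $\Phi$ be the function given by Lemma 1 for $F(\zeta)=f(\zeta+o)$. Let $\hat w_j=o_j+(\ell-1)/U_j$. Given $\mathcal G$, the means of $\Phi(U)$ and $\hat w$ are $\sigma(w)$ and $w$.

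*The correction.* Suppose that $i_A$ of the values $g_1,\dots,g_\ell$ belong to $A$ and $i_B$ belong to $B$. Form the $\mathcal G$-measurable pilot estimate
$$\tilde w=\frac{\ell}{g_\ell}\,\tilde\pi,\qquad\tilde\pi=\Big(\frac{i_A+1}{\ell+1},\frac{i_B+1}{\ell+1},1\Big).$$
From the main samples compute
$$Y=\big(H_{A\setminus B}(\tau),\ H_{B\setminus A}(\tau),\ H_{A\cap B}(\tau),\ H_A(\tau_A)-H_A(\tau),\ H_B(\tau_B)-H_B(\tau)\big).$$
The last two coordinates use the sampled values that a common threshold would discard. The estimator is
$$\hat\sigma=\Phi(U)+c(\tilde w)\cdot Y-\nabla f(\tilde w)\cdot\hat w,\tag{3}$$
where the gradient is taken in the coordinates $a,b,n$.

*Small sets.* The two remaining cases can be recognized from the samples. If $\max(a,b)<k$, we output the exact similarity. If $\min(a,b)<3\ell$ and $\max(a,b)\ge k$, the smaller size is known. We substitute it into $f$, apply Lemma 1 to the other two shifted variables, and output $\Phi$ evaluated at the corresponding two $U_j$.

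**Theorem 1.** *Let $\sigma$ be tame. For every $k$ as above, $\hat\sigma$ is unbiased. Moreover, for every $R\ge1$ there are constants $k_R$ and $C_R$, depending only on $\sigma$ and $R$, such that*
$$\mathbb V\{\hat\sigma\}\le\frac{V(w)}{K}+\frac{C_R}{K^{5/4}}$$
*whenever $k\ge k_R$ and $\max(a,b)\le R\min(a,b)$.*

The samples do not depend on $\sigma$, and they can be built in one pass. The next theorem shows that neither another estimator nor another division of the $K$ values among hash functions improves the leading term.

**Theorem 2.** *Let $\sigma$ be tame, and fix $w$ with $x,y,z\ge1$. Every unbiased estimator $\Psi$, for every scheme of size $K$, satisfies*
$$\liminf_{N\to\infty}\mathbb V_{Nw}\{\Psi\}\ge\frac{V(w)}K,$$
*where $\mathbb V_{Nw}$ is the variance for sets with size triple $Nw$.*

Tameness is also necessary. Analyticity plays a similar role in DeGroot's work on inverse binomial sampling [8].

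**Theorem 3.** *Let $\sigma$ be a similarity measure.*

*(a) Some scheme admits an unbiased estimator of $\sigma$ if and only if $\sigma$ is tame. In that case two hash functions suffice.*

*(b) Some scheme with one hash function admits an unbiased estimator if and only if $\sigma$ is tame and $\partial_a^L\partial_b^Lf\equiv0$ for some $L\geq1$. The derivatives are taken at fixed $n$.*

For rational measures, tameness is a property of the denominator alone.

**Corollary 1.** *(a) Let $\sigma=P/Q$, where $P$ and $Q$ are coprime real homogeneous polynomials in $a,b,n$ of the same degree. Then $\sigma$ is tame if and only if $Q$ has no zero in $\Omega$.*

*(b) The least numbers of hash functions are those given in Table 1.*

*(c) Let $\alpha,\beta\ge0$, not both zero. The Tversky index $z/(z+\alpha x+\beta y)$ has an unbiased estimator for some scheme if and only if $\max(\alpha,\beta)\le1\le\alpha+\beta$. In that case, one hash function suffices if and only if $\max(\alpha,\beta)=1$.*

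As in [13], the samples may grow with the sets. Let the parameters $k_A,k_B\ge k_R$ of the two sets be random but independent of $h$ and $g$, and use $k=\min(k_A,k_B)$. Conditioning on $k$ shows that $\hat\sigma$ remains unbiased and that, for size ratio at most $R$,
$$\mathbb V\{\hat\sigma\}\le V(w)\,\mathbb E\{1/k\}+C_R\,\mathbb E\{k^{-5/4}\}.$$
The parameters could come, for instance, from a preliminary pass of Affirmative Sampling [12] with a separate hash function.

## 4 Worked Examples

The function $\Phi$ can be quite simple. For $U\sim\beta(\ell,N)$, the quantity $(1-u/U)_+^{\ell-1}$ is the conditional probability that the smallest of the $N$ values exceeds $u$. Its mean is therefore $(1-u)^N$. For Sørensen-Dice we have $f=2-2n/(a+b)$ and $1/(a+b)=\int_0^1(1-u)^{a+b-1}du$. This gives the unbiased estimator
$$2-2\hat w_3\int_0^{\min(U_1,U_2)}(1-u)^{i-1}\Big(1-\frac u{U_1}\Big)^{\ell-1}\Big(1-\frac u{U_2}\Big)^{\ell-1}du .$$
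It equals $\Phi(U)$ almost surely, since a finite signed measure on a cube is determined by its moments.

For sets of equal size, (2) gives the following values.

| Measure | $V$ when $a=b$ |
|---|---|
| Jaccard | $\sigma(1-\sigma)(1+\sigma)/2$ |
| Containment | $\sigma(1-\sigma)$ |
| Sørensen-Dice, cosine, Kulczynski 2 | $\sigma(1-\sigma)(2-\sigma)/2$ |
| Correlation | $2\sigma^{3/2}(1-\sqrt\sigma)(2-\sqrt\sigma)$ |

For sets of different sizes, the second term of (2) is the gain from the last two coordinates of $Y$. If $A\subset B$ and $\rho=a/b$, then $V=\rho(2-\rho)\,bW$ for every tame measure. For the Jaccard index this is $\rho^2(1-\rho)(2-\rho)$, whereas Broder's estimator has the constant $\rho(1-\rho)$ on large sets. At $\rho=0.1$ our leading constant is more than five times smaller.

For containment with $a\le b$ we get $V=(b/a)\,\sigma(1-\sigma)$. By Theorem 2, no unbiased estimator can have variance $\sigma(1-\sigma)\mathcal O(1/K)$ uniformly in the size ratio.

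## 5 Final Remarks

For fixed-size samples we have determined which measures can be estimated without bias, how many hash functions this takes, and the best leading constant in the variance. The second hash function needs only a vanishing fraction of the stored values.

Our estimates may fall outside $[0,1]$, and we have not optimized the error term or tested small values of $k$. We also do not cover one-pass Affirmative Sampling, where the sample size depends on the same hash values as the sample. Finding exactly unbiased estimators with optimal variance in that setting is a natural next problem.

## Appendix: Proofs

### A.1 Proof of Lemma 1

(a) We first use order statistics $U'_j\sim\beta(m,N_j)$. The variable $t_j=-\ln(1-U'_j)$ has density
$$\frac{N_j^{\underline m}}{(m-1)!}(e^{t_j}-1)^{m-1}e^{-N_jt_j}.\tag{4}$$
For $\gamma_j>m-1$ define
$$\Lambda(t)=\frac1{(2\pi \mathrm i)^d}\int_{\operatorname{Re}\zeta=\gamma}F(\zeta)\prod_j\frac{e^{\zeta_jt_j}}{\zeta_j^{\underline m}}\,d\zeta .$$
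The integral converges absolutely because $m\ge D+2$. It is real, and by Cauchy's theorem it does not depend on $\gamma$. Letting $\gamma_j\to\infty$ shows that it vanishes if $t_j<0$.

Taking $\gamma_j=m-\frac12$ shows that $\Lambda(t)e^{-N\cdot t}$ is integrable. By Fourier inversion at $\gamma=N$, its integral is $F(N)/\prod N_j^{\underline m}$. Hence, by (4),
$$\varphi(U')=\Lambda(t)\prod_j\frac{(m-1)!}{(e^{t_j}-1)^{m-1}}$$
is integrable with mean $F(N)$.

Now let $U'_j$ and $U_j$ be the $m$-th and $\ell$-th smallest of the same $N_j$ values. The ratio $U'_j/U_j$ has law $\beta(m,\ell-1)$ and is independent of $U_j$. So $\Phi(U)=\mathbb E\{\varphi(U')\mid U\}$ is a function that does not depend on $N$, and its mean is $F(N)$.

(b) We first show that $\|\varphi(U')\|_2=\mathcal O(1)$. Take $\gamma_j=2m+1/t_j$. On this contour,
$$|\zeta_j^{\underline m}|\ge(|\zeta_j|/2)^m,\qquad \|\zeta\|+\|N\|\le(\|\gamma\|+\|N\|)\prod_j\frac{|\zeta_j|}{\gamma_j}.$$
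The integral of $(|\zeta_j|/\gamma_j)^D|\zeta_j|^{-m}$ along its line is $\mathcal O(\gamma_j^{1-m})$, and $1/\gamma_j\le e^{t_j}-1$. Therefore
$$|\varphi|=\mathcal O(1)\Big(\frac{\|\gamma\|+\|N\|}{\min\gamma_j}\Big)^De^{2m\sum t_j}.$$
Put $s_j=N_jt_j$. Since $1/s_j\le\gamma_j/N_j\le1+1/s_j$, the fraction is at most $2R\prod(1+s_j)(1+1/s_j)$. By (4) and $N_j\ge10m$, the density of $s_j$ multiplied by $e^{4mt_j}$ is at most $s_j^{m-1}e^{-s_j/2}$. Thus
$$\mathbb E\{\varphi^2\}=\mathcal O(1)\Big(\int_0^\infty(1+s)^{2D}(1+1/s)^{2D}s^{m-1}e^{-s/2}ds\Big)^d=\mathcal O(1).$$

Next consider one coordinate, and the operator $\mathcal T\psi=\mathbb E\{\psi(U')\mid U\}$. It multiplies $u^r$ by $m^{\overline r}/\ell^{\overline r}$. Its adjoint multiplies $(1-u)^r$ by a number in $(0,1]$, because $(1-U)/(1-U')$ is independent of $U'$.

Both operators thus preserve the degrees of polynomials. If $p_r$ and $q_r$ are the orthonormal polynomials of $U'$ and $U$, it follows that $\mathcal Tp_r=\rho_rq_r$ and $\mathcal T^*q_r=\rho_rp_r$ for some $\rho_r$. Comparing leading coefficients in $\mathcal T^*\mathcal Tp_r=\rho_r^2p_r$ gives $\rho_r^2\le m^{\overline r}/\ell^{\overline r}$.

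Expand $\varphi$ in products of these polynomials. In passing to $\Phi$, each coefficient of total degree at least two is multiplied by a factor whose square is at most $m(m+1)/\ell^2$. So $\Phi$ is within $\mathcal O(1/\ell)$ in $L^2$ of its projection onto the affine functions.

It remains to compute that projection. Multiplying the density of $\beta(\ell,N_j)$ by $1-u$ gives $1-\ell/(N_j+1)$ times the density of $\beta(\ell,N_j+1)$. By (a),
$$\operatorname{Cov}(\Phi,U_j)=-\Big(1-\frac{\ell}{N_j+1}\Big)\big(F(N+e_j)-F(N)\big).$$
Dividing by $\mathbb V\{U_j\}=\ell(N_j+1-\ell)/((N_j+1)^2(N_j+2))$ gives the stated linear term. ∎

### A.2 Proof of Lemma 2

For $s\ge1$ call $e$ *alive* if $h(e)<1/s$. Elements die independently, at rate $1/s$. Hence the processes $M_e(s)=s\,\mathbf 1[e\text{ alive}]$ are independent martingales with mean $1$ and variance $s-1$. Their sum $M_E(s)=H_E(1/s)$ has predictable quadratic variation $\int_1^sM_E(v)\,dv$.

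The time $1/\tau_A$ is the first at which fewer than $k$ elements of $A$ are alive. So $1/\tau_A$, $1/\tau_B$ and their maximum $1/\tau$ are stopping times. If $a\ge k$, then
$$\mathbb E\{1/\tau_A\}=\frac a{k-1},\qquad\mathbb V\{1/\tau_A\}=\frac{a(a-k+1)}{(k-1)^2(k-2)}.$$
If $a<k$, then $\tau_A=t_A=1$. In all three cases of the lemma it follows that $\|1/T-1/u\|_2=\mathcal O(nk^{-3/2})$.

Let $S=\max(1/\tau,1/t)$, so that $\|S\|_2=\mathcal O(n/k)$. Up to time $S$ the martingale $M_E$ is dominated by $nS\in L^2$, and optional stopping gives the first claim.

Fewer than $2k$ elements are alive at time $S$. By Doob's inequality, $M^*=\sup_{s\le S}M_E(s)$ satisfies $\|M^*\|_2\le4k\|S\|_2=\mathcal O(n)$. Finally,
$$\mathbb E\{(H_E(T)-H_E(u))^2\}=\mathbb E\Big\{\Big|\int_{1/u}^{1/T}M_E(v)\,dv\Big|\Big\}\le\|M^*\|_2\,\|1/T-1/u\|_2=\mathcal O(n^2k^{-3/2}).\qquad∎$$

### A.3 Proof of Theorem 1

*Mean.* The cases of small sets are exact or follow from Lemma 1(a), conditionally on $\mathcal G$.

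In the main case, $c$ and $\nabla f$ are homogeneous of degree $-1$ and $\tilde\pi$ takes finitely many values. So $c(\tilde w)$ and $\nabla f(\tilde w)$ are bounded, and (3) is integrable. The vector $Y$ is independent of $\mathcal G$, and its mean is $\bar Y=(x,y,z,0,0)$ by Lemma 2. By the chain rule, $c(w')\cdot\bar Y=\nabla f(w')\cdot w$ for every positive $w'$. The last two terms of (3) therefore cancel in conditional mean, and $\mathbb E\{\hat\sigma\mid\mathcal G\}=\sigma(w)$.

*Variance.* Constants may now depend on $\sigma$ and $R$. Choose $k_R$ so that $k\ge3R\ell$ for all $k\geq k_R$. Then either the output is exact or we are in the main case. In the main case,
$$\begin{aligned}\hat\sigma-\sigma={}&\big[\Phi(U)-\sigma-\nabla f(w)\cdot(\hat w-w)\big]+\big(\nabla f(w)-\nabla f(\tilde w)\big)\cdot(\hat w-w)\\&+\big(c(\tilde w)-c(w)\big)\cdot(Y-\bar Y)+c(w)\cdot(Y-\bar Y).\end{aligned}\tag{5}$$
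The point $\pi=w/n$ lies in $[1/(2R),1]^2\times\{1\}$. So the derivatives of $f$ of order $r\leq 2$ are $\mathcal O(n^{-r})$ within distance $1$ of $w$. Also $n/(6R)\le N_j\le n$.

*First term.* Condition on $\mathcal G$. We can write $U_j=\Gamma/\Gamma'$, where $\Gamma$ and $\Gamma'$ are gamma variables of shapes $\ell$ and $N_j+1$, and $\Gamma'$ is independent of $U_j$. Then $1+\xi_j=\mathbb E\{\Gamma/\ell\mid U_j\}$. Jensen's inequality gives $\|\xi_j\|_8=\mathcal O(\ell^{-1/2})$ and $\|1/(1+\xi_j)\|_4=\mathcal O(1)$. Since
$$\frac{\ell-1}{N_jU_j}=\big(1+\mathcal O(1/\ell)\big)\Big(1-\xi_j+\frac{\xi_j^2}{1+\xi_j}\Big),$$
we obtain
$$\|\hat w_j-w_j+N_j\xi_j\|_2=\mathcal O(n/\ell),\qquad\|\hat w_j-w_j\|_2=\mathcal O(n/\sqrt\ell).\tag{6}$$
Lemma 1(b) applies, by (1) and $\|o\|\le\|N\|$. Its coefficients satisfy
$$(N_j+2)\big(f(w+e_j)-f(w)\big)=N_j\partial_jf(w)+\mathcal O(1/n).$$
Together with (6), this shows that the first term of (5) has norm $\mathcal O(1/\ell)$.

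*Second term.* We have $nc(\tilde w)=(ng_\ell/\ell)\,c(\tilde\pi)$, with independent factors, and $\|ng_\ell/\ell-1\|_2=\mathcal O(\ell^{-1/2})$. The counts $i_A$ and $i_B$ are hypergeometric, so $\tilde\pi-\pi$ has $L^2$ norm $\mathcal O(\ell^{-1/2})$.

The function $c$ is Lipschitz on $[1/(4R),1]^2\times\{1\}$. By Hoeffding's bound for sampling without replacement [11], $\tilde\pi$ leaves this set with probability $\mathcal O(e^{-\delta\ell})$ for some $\delta=\delta(R)>0$. In all cases $c(\tilde\pi)=\mathcal O(\ell^{D+1})$, by (1) and Cauchy's estimate. The same holds for $\nabla f$. Hence, in each coordinate,
$$\|c(\tilde w)-c(w)\|_2=\mathcal O\Big(\frac1{n\sqrt\ell}\Big),\qquad\|\nabla f(\tilde w)-\nabla f(w)\|_2=\mathcal O\Big(\frac1{n\sqrt\ell}\Big).\tag{7}$$
As (6) holds conditionally on $\mathcal G$, the second term has norm $\mathcal O(1/\ell)$.

*Third term.* For $u\geq t$ we have $\mathbb V\{H_E(u)\}\le n/u\le n^2/k$. By Lemma 2, each coordinate of $Y-\bar Y$ has norm $\mathcal O(n/\sqrt k)$. By (7) and independence, the third term has norm $\mathcal O((k\ell)^{-1/2})$.

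*Fourth term.* This term is symmetric in the two sets, so assume $a\le b$. By Lemma 2, replacing the thresholds in $Y$ by $t_A$, $t_B$ and $t=t_B$ changes it by $\mathcal O(k^{-3/4})$ in norm.

Put $s_A=\max(1,a/k)$ and $s_B=b/k$. Let $c_e$ be $c_x$, $c_y$ or $c_z$, according to the region that contains $e$. Up to constants, an element of $B\setminus A$ now contributes $c_eM_e(s_B)$, and an element of $A$ contributes
$$c_eM_e(s_A)+(c_e-c_A)\big(M_e(s_B)-M_e(s_A)\big).$$
Elements are independent and martingale increments are orthogonal. The total variance is therefore
$$(s_B-1)W-(s_B-s_A)\,ac_A^2\le V(w)/k,$$
where we used $s_A\le1+a/k$ and $ac_A^2\le W$.

Altogether, $\|\hat\sigma-\sigma\|_2\le\sqrt{V(w)/k}+\mathcal O(k^{-3/4})$. Squaring, and using $V(w)=\mathcal O(1)$ and $K=k+\mathcal O(k^{3/4})$, completes the proof. ∎

### A.4 Two Lemmas for the Lower Bounds

Consider one hash function with sample size $k\le\min(a,b)$, and replace each value $u$ by $-\ln(1-u)$. The two samples then amount to a sequence $t_1<\dots<t_d$, with $d\le2k$, and a word $\omega$ that records which samples contain each value.

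Let $T_A$ and $T_B$ be the largest values in the two samples, and let $T=\min(T_A,T_B)$. Their positions in the sequence are determined by $\omega$. Among the values up to and including $T$, let $\kappa_x,\kappa_y,\kappa_z$ count those in the first sample only, in the second only, and in both. Let $\kappa_A=k-\kappa_x-\kappa_z$ and $\kappa_B=k-\kappa_y-\kappa_z$. At least one of these two numbers is zero.

**Lemma 3.** *The density of $(\omega,t)$ is*
$$p_w(\omega,t)=P_\omega(w)\,e^{\eta_\omega(t)}\,e^{-a(T_A-T)-b(T_B-T)-nT},$$
*where $\eta_\omega$ is a linear form that does not depend on $w$, and*
$$P_\omega(w)=x^{\underline{\kappa_x}}\,y^{\underline{\kappa_y}}\,z^{\underline{\kappa_z}}\,(a-\kappa_x-\kappa_z)^{\underline{\kappa_A}}\,(b-\kappa_y-\kappa_z)^{\underline{\kappa_B}}.$$

*Proof.* Suppose that $T=T_B$; the other case is symmetric. A value up to $T$ reveals the region of its element. A later value may come from any unused element of $A$. So there are $P_\omega(w)$ ways to assign elements to the observed values, and each contributes the density $e^{-\sum t_j}$.

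The other $a-k$ elements of $A$ must exceed $T_A$, and the other $y-\kappa_y$ elements of $B\setminus A$ must exceed $T$. This has probability $e^{-(a-k)T_A-(n-a-\kappa_y)T}$. Multiplying the factors gives the formula. ∎

Let $\Omega_M=\{w:\operatorname{Re}w_j>M\text{ for all }j\}$.

**Lemma 4.** *Let $F$ be holomorphic and polynomially bounded on $\Omega_M$. Suppose that it vanishes on $w_0+\mathbb Nu_1+\mathbb Nu_2+\mathbb Nu_3$, where $w_0\in\Omega_M$ and the $u_j$ are linearly independent nonnegative vectors. Then $F\equiv0$.*

*Proof.* By Carlson's theorem [2], a polynomially bounded function that is holomorphic on the closed right half-plane and vanishes on $\mathbb N=\{0,1,\dots\}$ is zero. Apply this to each variable of $F(w_0+\sum\zeta_ju_j)$ in turn, and then use the identity theorem. ∎

Unless stated otherwise, we use the vectors $(1,0,1)$, $(0,1,1)$ and $(1,1,1)$, which increase $x$, $y$ and $z$ respectively. In particular, a tame extension is unique. It is real at real points because $\overline{f(\bar w)}$ is also a tame extension.

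### A.5 Proof of Theorem 2

Assume $a\le b$ and $V(w)>0$. Define $w_\varepsilon$ by multiplying $x,y,z$ by $1+\varepsilon v_x$, $1+\varepsilon v_y$, $1+\varepsilon v_z$, where
$$v_x=bc_x-(b-a)c_A,\qquad v_y=bc_y,\qquad v_z=bc_z-(b-a)c_A.$$
Then $f(w_\varepsilon)=f(w)+\varepsilon V(w)+\mathcal O(\varepsilon^2)$. The sizes $a$ and $b$ are multiplied by $1+\varepsilon v_A$ and $1+\varepsilon v_B$, where $v_A=ac_A$ and $v_B=(yv_y+zv_z)/b$.

Let $w'_N$ be $Nw_\varepsilon$ with its three region sizes rounded down. The Cauchy–Schwarz inequality gives the Chapman–Robbins bound [4],
$$\mathbb V_{Nw}\{\Psi\}\ge\frac{(f(w'_N)-f(w))^2}{\prod\int p_{w'_N}^2/p_{Nw}-1}.\tag{8}$$
The product is over the hash functions, and each integral includes the sum over $\omega$.

Fix one hash function, with sample size $k$, and multiply its transformed values by $N$. By Lemma 3, the density for $w'_N$ converges pointwise to
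$$q_\varepsilon=x^{\kappa_x}y^{\kappa_y}z^{\kappa_z}a^{\kappa_A}b^{\kappa_B}e^{-a(T_A-T)-b(T_B-T)-nT},\quad\text{evaluated at }w_\varepsilon .$$
This is the density of the same observation for three independent Poisson processes, one for each region.

We have $(T_A-T)+(T_B-T)+T=t_d$. So for small $\varepsilon$ and large $N$, the rescaled integrands in (8) are at most a constant times $e^{-\delta t_d}$, for some $\delta>0$. By dominated convergence, first in $N$ and then in $\varepsilon$, the integral tends to
$$\int q_\varepsilon^2/q_0=1+\varepsilon^2I+o(\varepsilon^2),$$
where $I$ is the Fisher information of the family $q_\varepsilon$ at $0$. The exponent in $q_\varepsilon$ is linear in $\varepsilon$, so
$$I=\mathbb E\{\kappa_xv_x^2+\kappa_yv_y^2+\kappa_zv_z^2+\kappa_Av_A^2+\kappa_Bv_B^2\}.$$

In the Poisson model let $\mu=\mathbb E\{T\}\le\mathbb E\{T_B\}=k/b$. By Wald's identity, the five counts have means $x\mu$, $y\mu$, $z\mu$, $k-a\mu$ and $k-b\mu$. Thus
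$$I=\mu\,(Z-bv_B^2)+k(v_A^2+v_B^2),$$
where
$$Z=xv_x^2+yv_y^2+zv_z^2-av_A^2=b^2\big(x(c_x-c_A)^2+yc_y^2+z(c_z-c_A)^2\big)=b^2(W-ac_A^2).$$

We claim that $Z\ge bv_B^2$. Euler's identity for the scale-invariant function $f$ gives $ac_A=-yc_y$. Hence $v_B=(y/b)\,yc_y+z(c_z-c_A)$. By Cauchy–Schwarz and $y+z=b$,
$$v_B^2\le b\big(yc_y^2+z(c_z-c_A)^2\big)\le Z/b,$$
as claimed. We may therefore replace $\mu$ by its upper bound, which gives
$$I\le k(Z/b+v_A^2)=kV(w).$$
The limit of the denominator of (8) is thus at most $\varepsilon^2KV(w)+o(\varepsilon^2)$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### A.6 Proof of Theorem 3

(a) Sufficiency is Theorem 1. For necessity, let $\Psi$ be unbiased for a scheme of size $K$. Multiply the densities of Lemma 3 over the hash functions. For $a,b\ge K$, the mean of $\Psi$ is then a finite sum
$$F(w)=\sum_\omega P_\omega(w)\int\psi_\omega(t)\,e^{-w\cdot\lambda_\omega(t)}dt.\tag{9}$$
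Here $\omega$ is a tuple of words, $\deg P_\omega\le2K$, the vectors $\lambda_\omega(t)$ are nonnegative, and $\psi_\omega$ does not depend on $w$.

At $x=y=z=K$ every $P_\omega$ is positive. Since $\Psi$ is integrable there, every integral in (9) converges absolutely at $w=(2K,2K,3K)$. So $F$ is holomorphic and $\mathcal O(\|w\|^{2K})$ on $\Omega_{3K}$.

For each positive integer $N$, scale invariance and Lemma 4 give $F(Nw)=F(w)$ throughout $\Omega_{3K}$. For $w\in\Omega$, define $f(w)=F(Nw)$, using any positive integer $N$ with $Nw\in\Omega_{3K}$. The choice does not matter, since $F(Nw)=F(NN'w)=F(N'w)$.

The function $f$ is holomorphic and extends $\sigma$. It is invariant under positive rational scalings, and by continuity under all positive scalings. Scaling $w$ so that $\min\operatorname{Re}w_j=4K$ gives (1) with $D=2K$.

(b) With one hash function, each word has $T=T_A$ or $T=T_B$. So each integral in (9) is independent of $a$ or independent of $b$. Every term is therefore annihilated by $\partial_a^L\partial_b^L$ with $L=2K+1$. By the identity theorem, so is $f$ on all of $\Omega$.

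Conversely, suppose that $f$ is tame and $\partial_a^L\partial_b^Lf\equiv0$. Let $f_1$ be the Lagrange interpolant of $f$ in the variable $a$ at the nodes $1,\dots,L$. Since $\partial_b^Lf$ is a polynomial in $a$ of degree less than $L$, we have $\partial_b^L(f-f_1)=0$. So $f-f_1$ equals its own interpolant in $b$.

Substituting $a=n-y$ and $b=n-x$ in the respective polynomial factors, we obtain
$$f=\sum_{j<L}y^{\underline j}F_j(b,n)+\sum_{j<L}x^{\underline j}F^*_j(a,n).$$
All coefficients satisfy the hypothesis of Lemma 1(a), for a suitable exponent. By symmetry, it suffices to estimate a term $y^{\underline j}F_j(b,n)$.

Use only $g$, with samples of size $3\ell$ for a large $\ell\geq L$. If $a,b<3\ell$, the term is known exactly. Otherwise $n\ge3\ell$. The event that the first $j$ elements of the union lie in $B\setminus A$ is observable, belongs to $\mathcal G$, and has probability $y^{\underline j}/n^{\underline j}$.

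Lemma 1(a), with the shifts of Sect. 3, gives an estimator whose mean given $\mathcal G$ is $n^{\underline j}F_j(b,n)$. It uses $(U_2,U_3)$, or $U_3$ alone if $b<3\ell$, in which case $b$ is known. Its product with the indicator of the event has the required mean. ∎

### A.7 Proof of Corollary 1

(a) Suppose that $Q$ has no zero in $\Omega$, and let $w\in\Omega$. The polynomial $s\mapsto Q(w+s(1,1,1))$ has leading coefficient $Q(1,1,1)\ne0$. All its roots satisfy $\operatorname{Re}s\le-\min\operatorname{Re}w_j$. Hence
$$|Q(w)|\ge|Q(1,1,1)|\,(\min\operatorname{Re}w_j)^{\deg Q},$$
which gives (1).

Conversely, if $\sigma$ is tame, then $fQ=P$ on $\Omega$ by Lemma 4. Suppose that an irreducible factor of $Q$ had a zero in $\Omega$. Then $P$ would vanish on a nonempty relatively open part of the zero set of that factor. The factor would therefore divide $P$, contrary to coprimality.

(b) The first six measures are tame, and $\partial_a^2\partial_b^2$ annihilates the first three. The next three are polynomials in $n$, with leading coefficients $-2/(a+b)$, $1/(ab)$ and $-1/\sqrt{ab}$. No operator $\partial_a^L\partial_b^L$ annihilates any of these coefficients.

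The denominator $2n-a-b$ of Kulczynski 1 vanishes at $(1,1,1)\in\Omega$, so this measure is not tame.

Suppose that Simpson were tame. Lemma 4, with $w_0=(2,2,3)$ and the vectors $(1,1,2)$, $(0,1,1)$, $(1,1,1)$, would give $f\equiv z/a$. By symmetry we would also have $f\equiv z/b$, a contradiction. The same argument applies to Braun-Blanquet.

(c) The denominator is $Q=(1-\beta)a+(1-\alpha)b+(\alpha+\beta-1)n$, and it is coprime to $z$. Its coefficients sum to $1$, so it has no zero in $\Omega$ exactly when all of them are nonnegative.

If $\alpha=1$ or $\beta=1$, then $\partial_a^2\partial_b^2(z/Q)=0$. Otherwise, for every $L$, the function $\partial_a^L\partial_b^L(z/Q)$ has a pole of order $2L+1$ along $Q=0$, and so is not identically zero. ∎
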